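\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\FW}{\mathbb{FW}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\DD}{\mathcal{DD}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the Face Structure Theorem for\\
Partial Facial Reduction of Binary Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial facial reduction shrinks a semidefinite program by searching for
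exposing matrices in a tractable cone, such as the scaled diagonally dominant
(SDD) cone. For relaxations of binary programs, Hu and Xu proved that the SDD
search ends at a face having a $\{0,1\}$ basis matrix with disjoint column
supports. Such a face can only fix variables to zero or one and equate
variables with each other.

We prove this theorem in a few lines. The stopping condition and the arrow
constraints give a formula for each nonzero entry of the final basis matrix,
and the formula does not depend on the row. The proof does not examine the
constraints of the intermediate problems, and it needs neither the
normalization constraint nor a binary feasible point.

We also shorten the proof of their second theorem, that the SDD search can take
the largest possible number of steps on a problem of singularity degree two.
\end{abstract}

\section{Introduction}

A feasible semidefinite program (SDP) with no positive definite solution can be
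rewritten over a smaller face of the positive semidefinite (PSD) cone. Facial
reduction \cite{BW} finds the smallest such face by solving a sequence of
auxiliary SDPs. The partial facial reduction (partial FR) of Permenter and
Parrilo \cite{PP} solves linear or second-order cone programs instead. It does
so by admitting only diagonal, diagonally dominant (DD), or scaled diagonally
dominant (SDD) exposing matrices.

Hu and Xu \cite{HX} determined which faces these searches can reach when the
SDP relaxes a binary program. Their main result \cite[Corollary~3.2]{HX} says
that the terminal face of SDD-partial FR has a $\{0,1\}$ basis matrix with
disjoint column supports. Their proof follows the binary structure through the
algorithm. It builds a kernel basis by a graph search, locates and normalizes
the column containing the zeroth coordinate, and sorts the coordinates into
three cases. It then shows that the reduced problem inherits the normalization
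and arrow constraints, constructs an exposing matrix from any column with
unequal entries, and iterates.

We argue at the terminal basis matrix $V$ directly. Since the algorithm has
stopped, for each $k$ the reduced equations have a solution $R$ with
$R_{kk}\neq0$. The arrow constraints of the original problem then give
\[
V_{ik}=\frac{(VR)_{0k}}{R_{kk}}\qquad\text{whenever }V_{ik}\neq0.
\]
The right-hand side does not depend on $i$, which proves the theorem. Disjointness
of the column supports is the only property carried from step to step, and
Gaussian elimination supplies it without a graph search.

We also treat the other theorem of Hu and Xu \cite[Theorem~4.1]{HX}, which
exhibits relaxations in $n$ variables on which SDD-partial FR takes $n$ steps.
The original proof uses the comparison-matrix characterization of the SDD cone,
with separate computations for the odd and even steps. We handle both kinds of
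step by one observation about sums of squares of binomials.

Both theorems are due to Hu and Xu; our contribution is the proofs. The
cancellation behind the formula above occurs, for the basis produced by a single
step, in their Lemma~3.2 and their discussion of unequal weights. What is new is
that it applies once, to all columns of the final basis, with no information
about the zeroth row. The null spaces of SDD matrices were described by Chen and
Toledo \cite{CT}, and the preservation of disjoint supports under partial FR is
due to Permenter and Parrilo \cite[Section~4.2]{PP}. We reprove the parts we
use. In related work, Hu and Yang \cite{HY} connected DD-partial FR for Shor
relaxations with variables fixed to zero or one, and Hu, Smith, and Xu
\cite{HSX} compare factor-width searches with a method based on linear
programming. We know of no proof of either theorem other than those in
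\cite{HX}.

\paragraph{Organization.}
Section~\ref{sec:prel} defines the relaxations and the algorithm.
Section~\ref{sec:structure} proves the structure theorem and specializes it to
the diagonal and DD cones. Section~\ref{sec:length} proves the step count.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

We write $\Sym^N$ for the real symmetric matrices of order $N$, with inner
product $\langle X,Y\rangle=\tr(XY)$, and $\Sym^N_+$ for the PSD cone. For any
set $S\subseteq\Sym^N$, the matrices orthogonal to all of $S$ form the subspace
$S^\perp$. Indices in $\R^{n+1}$ and $\Sym^{n+1}$ run from $0$ to $n$. The unit
vectors are $e_i$, we put $E_{ii}:=e_ie_i^T$, and $\supp(v)$ is the set of
indices at which $v$ is nonzero.

A \emph{disjoint-support basis} of a subspace is a matrix whose columns form a
basis of it and have pairwise disjoint supports. The last condition says that
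each row has at most one nonzero entry.

\subsection{SDP relaxations and arrow constraints}

We consider feasible sets $L\cap\Sym^{n+1}_+$ with $L\subseteq\Sym^{n+1}$
affine.

\begin{assumption}[Arrow constraints]\label{ass:arrow}
The space $L$ contains a nonzero PSD matrix, and every $Y\in L$ satisfies
\begin{equation}\label{eq:arrow}
Y_{ii}=Y_{0i},\qquad i=0,1,\ldots,n.
\end{equation}
\end{assumption}

The equation for $i=0$ holds for every matrix. Including it lets us treat the
zeroth coordinate like the others.

The setting of \cite{HX} is the special case of an \emph{SDP relaxation} of a
nonempty set $P\subseteq\{0,1\}^n$. There one also requires that $Y_{00}=1$ on
$L$, and that $\binom1x\binom1x^T\in L$ for all $x\in P$.

\subsection{Diagonal, DD, and SDD cones}

The SDD cone, also called the factor-width-two cone $\FW_2$ \cite{BCPT},
consists of the finite sums
\begin{equation}\label{eq:fw}
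W=\sum_t g_tg_t^T,\qquad |\supp(g_t)|\leq2.
\end{equation}
Allowing only multiples of $e_i$ and $e_i\pm e_j$ as the $g_t$ gives the DD cone
$\DD$ (see \cite{AM}). Allowing only multiples of $e_i$ gives the nonnegative
diagonal cone $\D$. Thus $\D\subseteq\DD\subseteq\FW_2$. The order of the
matrices will be clear from context.

\subsection{Partial facial reduction}

For $V\in\R^{(n+1)\times r}$ of full column rank, define the face and the reduced
affine space
\begin{align*}
F_V&:=\{VRV^T\mid R\in\Sym^r_+\}=\{Y\succeq0\mid\range(Y)\subseteq\range(V)\},\\
L_V&:=\{R\in\Sym^r\mid VRV^T\in L\}.
\end{align*}
Let $\K$ be a cone of PSD matrices, specified in every order. The algorithm
\emph{$\K$-partial FR} starts from $V=I$. In one step it picks a nonzero
\emph{exposing matrix} $W\in L_V^\perp\cap\K$ and a basis matrix $U$ of
$\ker(W)$, and replaces $V$ by $VU$. It stops when
\begin{equation}\label{eq:stop}
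L_V^\perp\cap\K=\{0\},
\end{equation}
and $F_V$ is then the \emph{terminal face}. In \cite{HX}, $W$ is taken from the
relative interior of $L_V^\perp\cap\K$; we allow any nonzero choice.

If $R\in L_V$ is PSD, then $\langle W,R\rangle=0$ gives
$\range(R)\subseteq\ker(W)$. So $F_V$ always contains the feasible set, and
$r\geq1$ throughout. As each step lowers $r$, there are at most $n$ steps.

Taking $\K$ to be the whole PSD cone gives full facial reduction, which ends at
the minimal face containing the feasible set \cite{BW}. The least number of
steps in which it can do so is the \emph{singularity degree}.

\section{Structure of the terminal face}\label{sec:structure}

\subsection{The terminal face of SDD-partial FR}

Partial FR depends on the bases $U$. As in \cite{HX}, we use a disjoint-support
basis at every step. The following known fact \cite{CT,PP} is needed only to see
that such a choice exists.

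\begin{prop}[Kernel bases by elimination]\label{prop:kernel}
The kernel of every $W\in\FW_2$ has a disjoint-support basis.
\end{prop}

\begin{proof}
By \eqref{eq:fw}, $\ker(W)$ is the solution set of the equations $g_t^Tz=0$.
Start from the standard basis and impose the equations one at a time. Since the
current basis vectors have disjoint supports, at most two of them violate the
next equation $g^Tz=0$. If one does, delete it. If two do, say $u$ and $v$,
replace the pair by $v-(g^Tv/g^Tu)\,u$. The result is a basis of the new
solution space, and the supports are still disjoint.
\end{proof}

\begin{thm}[Terminal face]\label{thm:main}
Let $L$ satisfy Assumption~\ref{ass:arrow}, and let
$\D\subseteq\K\subseteq\FW_2$. If $\K$-partial FR uses a disjoint-support basis
at every step, then its terminal face is $F_V$ for a $\{0,1\}$ matrix $V$ of
full column rank whose columns have pairwise disjoint supports.
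\end{thm}

\begin{proof}
If each row of $V$ has at most one nonzero entry, then each row of $VU$ is a
multiple of a row of $U$. Hence $V$ is a disjoint-support basis throughout the
algorithm.

Let $V$ be the final matrix, and fix a column index $k$. Since $E_{kk}\in\K$,
the stopping condition \eqref{eq:stop} gives some $R\in L_V$ with $R_{kk}\neq0$.
Put $Y:=VRV^T\in L$. If $V_{ik}\neq0$, then row $i$ of $V$ is $V_{ik}e_k^T$, so
\eqref{eq:arrow} reads
\begin{equation}\label{eq:key}
V_{ik}^2R_{kk}=Y_{ii}=Y_{0i}=(VR)_{0k}V_{ik}.
\end{equation}
Thus every nonzero entry of column $k$ equals $(VR)_{0k}/R_{kk}$. Dividing each
column by its common nonzero value gives a $\{0,1\}$ matrix with the same range,
and hence the same face.
\end{proof}

For $\K=\FW_2$ and an SDP relaxation of a binary set, this is
\cite[Corollary~3.2]{HX}. The description by fixed and equal variables
\cite[equation~(13)]{HX} is a restatement.

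\begin{cor}[Fixed and equal variables]\label{cor:equations}
In Theorem~\ref{thm:main}, let $Z$ index the zero rows of $V$, and let $M$ be
the set of pairs $i<j$ that lie in the support of a common column. Then
\[
F_V=\{Y\succeq0\mid Ye_i=0\text{ for }i\in Z,\quad
Y(e_i-e_j)=0\text{ for }(i,j)\in M\}.
\]
For an SDP relaxation of $P$, we have $0\notin Z$. Moreover, with $x_0:=1$,
every $x\in P$ satisfies $x_i=0$ for $i\in Z$ and $x_i=x_j$ for $(i,j)\in M$.
\end{cor}

\begin{proof}
The range of $V$ is defined by $z_i=0$ for $i\in Z$ and $z_i=z_j$ for
$(i,j)\in M$, which gives the formula. For $x\in P$, the lift of $x$ lies in
$F_V$, so $\binom1x\in\range(V)$.
\end{proof}

\begin{remark}[Comparison with the original proof]
Equation \eqref{eq:key} comes from the arrow constraints of $L$ itself, so we
need not show that the reduced problems inherit them
\cite[Corollary~3.1]{HX}. Row zero of $V$ enters only through the number
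$(VR)_{0k}$, so we need not locate or normalize its nonzero entry
\cite[Lemmas~3.1 and~3.2]{HX}. Finally, $R_{kk}\neq0$ is known in advance, so
there is no case of unequal weights and no exposing matrix to construct
\cite[Lemma~3.3]{HX}.
\end{remark}

\subsection{The diagonal and DD cases}\label{sec:poly}

Theorem~\ref{thm:main} covers $\D$ and $\DD$ directly, and the two refinements
noted in \cite[Section~3.2]{HX} can be read off from the elimination in
Proposition~\ref{prop:kernel}. For $\D$, each equation involves one coordinate,
so unit vectors are deleted and never combined. Hence $M=\varnothing$, and the
face only fixes variables to zero. For $\DD$, the ratio $g^Tv/g^Tu$ is $\pm1$
whenever $u$ and $v$ have entries in $\{0,\pm1\}$. Hence all the bases produced,
and their products, have entries in $\{0,\pm1\}$.

\section{Maximum length of partial FR}\label{sec:length}

We now turn to the family of \cite[Section~4]{HX}. Let $n=2m$ with $m\geq1$, and
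define linear forms $\ell_j=q_j^Tx$ in $x=(x_0,\ldots,x_n)$ by
\[
\ell_1=x_1+x_2,\qquad \ell_j=x_{2j-2}+x_{2j-1}+x_{2j}\quad(2\leq j\leq m).
\]
Let $L=L^{(m)}$ be given by the equations $Y_{00}=1$, the arrow constraints
\eqref{eq:arrow}, and $q_j^TYq_j=0$ for $1\leq j\leq m$. It contains $E_{00}$
and defines an SDP relaxation of $P=\{0\}$.

Identify symmetric matrices with quadratic forms. The kernel of a PSD matrix is
then the zero set of its form. By \eqref{eq:fw}, the SDD forms are the sums of
squares of \emph{binomials}, meaning linear forms in at most two variables; this
is the viewpoint of \cite{AM}.

At every stage $E_{00}\in F_V$, so $L_V$ is nonempty and $e_0\in\range(V)$.
Hence $L_V^\perp$ consists of the combinations of the reduced constraints whose
right-hand side is zero. These are the forms
\begin{equation}\label{eq:forms}
w=\sum_{i=1}^n a_ix_i(x_i-x_0)+\sum_{j=1}^m b_j\ell_j^2,
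\qquad a\in\R^n,\ b\in\R^m,
\end{equation}
restricted to $\range(V)$ by the substitution $x=Vz$. Since $w$ is affine in
$x_0$, it can be nonnegative on $\range(V)$ only if
\begin{equation}\label{eq:slope}
\sum_{i=1}^n a_ix_i=0\qquad\text{on }\range(V).
\end{equation}

For completeness we first give the argument of \cite[Lemma~4.1]{HX} in this
language.

\begin{lem}[Full facial reduction]\label{lem:sd}
The system $L^{(m)}\cap\Sym^{n+1}_+$ has singularity degree two.
\end{lem}

\begin{proof}
The form $\sum_j\ell_j^2$ reduces the problem to the subspace
$\ell_1=\cdots=\ell_m=0$. Define $a_i>0$ by $\sum_ia_ix_i=\sum_j\ell_j$. On that
subspace \eqref{eq:forms} becomes $\sum_{i\geq1}a_ix_i^2$, so a second step
reaches the ray of $E_{00}$, which is the minimal face. One step is not enough:
for $V=I$, \eqref{eq:slope} forces $a=0$, and then $w$ vanishes at
$e_{n-1}-e_n$.
\end{proof}

The next lemma shows that an SDD form cannot use the three-term constraints. It
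rests on the classical fact that each term of a sum of squares vanishes wherever
the sum does.

\begin{lem}[Three-term squares are unavailable]\label{lem:three}
Let $w=p(x_1,x_2)+\sum_{j=2}^m b_j\ell_j^2$, where $p$ is a quadratic form. If
$w$ is a sum of squares of binomials, then $b_2=\cdots=b_m=0$.
\end{lem}

\begin{proof}
Otherwise take the largest $j\geq2$ with $b_j\neq0$. Then $w$ vanishes at
$e_{2j-1}-e_{2j}$, and so does each binomial. A binomial involving $x_{2j}$
therefore also involves $x_{2j-1}$, and cannot involve $x_{2j-2}$. But the
coefficient of $x_{2j-2}x_{2j}$ in $w$ is $2b_j\neq0$.
\end{proof}

\begin{thm}[Length of SDD-partial FR]\label{thm:length}
With disjoint-support bases, SDD-partial FR takes exactly $n=2m$ steps on
$L^{(m)}\cap\Sym^{n+1}_+$.
\end{thm}

\begin{proof}
The columns of a disjoint-support basis are, up to scaling, the vectors of
minimal nonempty support in its range. Such a basis is therefore unique up to
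order and scaling. Both operations preserve binomials, so we may use whichever
basis is convenient.

At the first step, \eqref{eq:slope} gives $a=0$, so Lemma~\ref{lem:three}
applies with $p=b_1(x_1+x_2)^2$. The available exposing forms are exactly the
positive multiples of $(x_1+x_2)^2$.

At the second step $x_1=-x_2$, and the basis $e_0,e_2-e_1,e_3,\ldots,e_n$ gives
the coordinates $x_0,x_2,\ldots,x_n$. Now \eqref{eq:slope} gives $a_1=a_2$ and
$a_3=\cdots=a_n=0$, so Lemma~\ref{lem:three} applies with $p=2a_1x_2^2$. The
available exposing forms are exactly the positive multiples of $x_2^2$.

After these two steps $x_1=x_2=0$, so $\ell_1$ disappears and $\ell_2$ becomes
$x_3+x_4$. Up to a shift of indices, the reduced affine space is $L^{(m-1)}$,
where $L^{(0)}:=\{1\}\subseteq\Sym^1$ admits no step. Induction on $m$ completes
the proof.
\end{proof}

\begin{cor}[Length of DD-partial FR]
With the $\{0,\pm1\}$ bases of Section~\ref{sec:poly}, DD-partial FR also takes
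exactly $n$ steps on $L^{(m)}\cap\Sym^{n+1}_+$.
\end{cor}

\begin{proof}
These bases agree with those above up to order and signs, so the forced forms
$(x_1+x_2)^2$ and $x_2^2$ have matrices in $\DD$. Since $\DD\subseteq\FW_2$, no
other forms are available.
\end{proof}

\section{Conclusion}

The $\{0,1\}$ structure of the terminal face follows from three facts.
Equations in two variables preserve disjoint supports. At termination, no
diagonal entry of the reduced matrix variable vanishes identically. The arrow
constraints then force each basis column to be constant on its support. The
argument is the same for every cone between $\D$ and $\FW_2$ and for every
choice of exposing matrices.

The $n$-step example is similarly elementary. A sum of squares of binomials
cannot use any of its three-term constraints, so each step is forced and lowers
the order of the matrix variable by one.

\end{document}
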